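# Strategyproof Uniform Prices for Shiftable Demand in Electricity Markets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A load that offers to shift its consumption can move the spot price against itself. Werner, Wierman and Low asked for a price under which bidding flexibility serves both the load and the system. We construct such prices, assuming as they do that generators are price takers and that loads are indifferent among their feasible schedules. All loads pay one time-varying price on their whole consumption, the dispatch has least cost, and generators receive the spot price.

For a single bus with convex costs, $T$ intervals and total energy $E$, we give an explicit price under which truthful bidding is a dominant strategy for every load with energy at most $b$. Its markup over the spot price is at most $4T$ times the largest change in marginal cost caused by $8b(1+\ln(E/b))$ units of demand. In the worst case this is optimal up to a constant.

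We then allow any convex Lipschitz dispatch cost and any fixed polyhedral bid format, which covers congestion and ramping. If the cost is differentiable, there are prices arbitrarily close to the locational marginal prices that are exactly strategyproof for all sufficiently small loads. For nondifferentiable costs we exclude gains from withholding, with closeness on any prescribed compact family of markets that have unique spot prices.

## 1 INTRODUCTION

Vehicle fleets, industrial processes and data centers can move consumption into hours with surplus renewable generation. An operator can use this flexibility only if it is offered. Werner, Wierman and Low [1] showed that offering it can be a mistake: a shift may exhaust a cheap generator and raise the price of everything the load already consumes in that hour. In recent simulations, a price-making load that shifts strategically over time forgoes a quarter of the achievable savings, mostly by withholding [2, 3].

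The design in [1] restricts the dispatch so that spot prices cannot rise, and guarantees each load its baseline utility. It gives up least-cost dispatch and does not make full revelation a best bid. That paper ends by asking for a stable, interpretable price that aligns individual and social objectives, and lists congestion and ramping as future work. This leads to our questions: *Can one price, common to all loads, make truthful bidding of flexibility exactly optimal under least-cost dispatch? If so, how far from the spot price must it be?*

**Contributions.** Such a price exists, and on a single bus we determine the worst-case distance up to a constant. Throughout, generators are price takers and loads are indifferent among their feasible schedules.

First, we identify two obstacles. Under least-cost dispatch, a price on deviations from a baseline can be forced to pay nothing if it must support the dispatch and deter withholding (Proposition 3.1). A strategyproof uniform price can be forced a distance from the spot price of order $T$ times the height of one supply step (Theorem 3.2).

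Second, we give an explicit price for the single-bus market of [1] that matches this lower bound (Theorem 4.1). No group of loads with total energy at most a design parameter $b$ can gain by understating or overstating its flexibility. No baseline is needed.

Third, we treat convex Lipschitz dispatch costs and polyhedral bids (Theorem 5.1). For differentiable costs, an arbitrarily small change to locational marginal prices makes them exactly strategyproof for sufficiently small loads. For other costs, including linear programs, we exclude withholding by sufficiently small loads, and the change is small on any given compact family of markets with unique spot prices. This result gives no explicit bound on the load size.

**Related work.** We draw on three literatures.

In demand-side management, sharing cost in proportion to daily energy aligns incentives [4], but the resulting price is flat in time. Hourly billing rewards shifting at some loss of efficiency [5, 6]. Vickrey–Clarke–Groves payments [7] are efficient and truthful, but personalized. Withholding in max-flow games has been deterred by paying for reported capacity [8].

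In multi-interval pricing, bidding incentives have mainly been studied for price-taking generators [9]. Uniform adders have recently been proposed to replace make-whole payments [10]. Our markups address price-making loads.

In mechanism design, competitive prices are approximately truthful in large markets [11, 12]. With rich preferences, exact strategyproofness conflicts with efficiency even in the limit [13]. Goldberg and Hartline [14] obtain a single price that is truthful with high probability by making it insensitive to individual bids, and we share that idea. To our knowledge, no earlier uniform price for shiftable demand is exactly strategyproof and efficient while approaching the spot price. We also use two known tools: the level-set structure of separable convex optimization over base polytopes [15], and the Steiner point as used in chasing nested convex bodies [16].

## 2 MARKET MODEL

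Until Section 5 we use the single-bus model of [1].

### 2.1 Market participants

Let $c_t(x)$ be the least cost of generating $x$ units in interval $t\in\{1,\dots,T\}$. Disposal is free and backstop supply is available at a price cap $\bar\lambda>0$. Thus $c_t:\mathbb R\to\mathbb R$ is convex, vanishes for $x\le0$, and has slope $\bar\lambda$ for large $x$. Put $C(X)=\sum_tc_t(X_t)$.

Load $j$ privately knows its nonempty feasible set
$$\mathcal D_j=\{d\in\mathbb R^T_+:\ \underline d_j\le d\le\bar d_j,\ \mathbf 1^\top d=E_j\}.$$
Write $E=\sum_jE_j$, and $E_J=\sum_{j\in J}E_j$ for a group $J$. For a set $A$ of intervals, write $x(A)=\sum_{t\in A}x_t$.

The *price impact* of $r$ units is
$$\omega(r)=\sup\{|y-y'|:\ y\in\partial c_t(x),\ y'\in\partial c_t(x'),\ |x-x'|\le r,\ 1\le t\le T\}.$$
Given a size parameter $0<b\le E$, define
$$z=\frac{8b\ln(E/b)}{1-b/E}\ \le\ 8b\bigl(1+\ln(E/b)\bigr),\tag{1}$$
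with $z=8b$ when $b=E$.

### 2.2 Market mechanism

Each load bids a set of the above form. The operator chooses a schedule $d_j$ in each bid, and $X=\sum_jd_j$ is the aggregate dispatch. The mechanism is *efficient* if the dispatch always minimizes $C(X)$.

A *spot price* is a vector $\lambda\in\partial C(X)$ such that every $d_j$ minimizes $\lambda^\top d$ over its bid. One exists exactly when the dispatch is efficient.

A *uniform price* is a vector $\pi$, computed from the bids, at which load $j$ pays $\pi^\top d_j$. It is *dispatch-following* if every $d_j$ minimizes $\pi^\top d$ over its bid.

Our mechanisms pay generators $\lambda$, so their dispatch maximizes their profit and that profit is nonnegative [1, Theorem 3.2]. They also have $\pi\ge\lambda$, so there is no deficit. The operator can be made revenue neutral by passing the surplus $(\pi-\lambda)^\top X$ to generators as lump sums.

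### 2.3 Utility model for loads

A load minimizes its bill subject to receiving a schedule in $\mathcal D_j$. It anticipates its own effect on prices.

**Definition 2.1.** Fix a group $J$ with $E_J\le b$ and any bids of the other loads. A *deviation* is a choice of bids by $J$ whose dispatch lies in $\mathcal D_j$ for every $j\in J$. A mechanism is *$b$-strategyproof* if no deviation ever gives $J$ a lower total bill than truthful bidding. It is *$b$-withholding-proof* if this holds for deviations in which each member bids a subset of its true set.

A deviation cannot change $E_j$. Opting out and consuming a baseline is a form of withholding. The comparison holds the other bids fixed, so it differs from the comparison in [1] with a market where nobody is flexible.

## 3 PARTICIPATION INCENTIVES

### 3.1 Prices on deviations from a baseline

With public baselines $d_j^0$, the bills in [1] have the form
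$$\text{constant}_j+\kappa^\top(d_j-d_j^0),\tag{2}$$
where $\kappa$ depends on the bids. The next result explains why we price the whole consumption instead.

**Proposition 3.1.** *Let $T=2$, and let load $j$ be able to move up to $\bar q_j>0$ units from interval 1 to interval 2. Suppose cost is strictly convex in the total shift and is minimized at $q^*$, where $0<q^*<\sum_j\bar q_j$. Suppose an efficient mechanism has bills (2), $\kappa$ is dispatch-following, and no load can gain by withholding. Then $\kappa_1=\kappa_2$ whenever all offers satisfy $0<q_j\le\bar q_j$.*

*Proof.* Let $\gamma=\kappa_1-\kappa_2$. At such a profile some load is shifted, so dispatch-following gives $\gamma\ge0$, and load $j$ earns $\gamma q_j$. At the profile $\bar q$ some offer is not fully used, so $\gamma=0$.

Raise the offers to $\bar q$ one at a time. When load $j$ changes the spread from $\gamma$ to $\gamma'$, its incentive constraint gives $\gamma q_j\le\gamma'\bar q_j$. Backward induction gives $\gamma=0$ throughout. ∎

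### 3.2 The necessary distance from the spot price

One might hope to remove manipulation by changing prices by about one supply step. In fact the necessary corrections add up across intervals.

**Theorem 3.2.** *For all $T\ge2$ and $a,b>0$, there is a market with piecewise linear costs, all $E_j\le b$, and $\omega(z)\le a$, with the following property. Every efficient uniform-price mechanism in which no single load can gain by deviating has a bid profile where the spot price $\lambda$ is unique and*
$$\|\pi-\lambda\|_\infty\ge(T-1)a/3.$$

*Proof.* See Appendix A. ∎

The price may depend on the bids in any way, and no budget condition is imposed.

## 4 INCENTIVIZING FLEXIBILITY

### 4.1 A market design for flexibility

We first fix a merit order. For $y\in[0,\bar\lambda]$, the vectors $x$ with $y\in\partial c_t(x_t)$ for all $t$ form a box. Take its main diagonal. For $y=0$ and $y=\bar\lambda$ the box is an orthant, and we take the ray from its corner in direction $-\mathbf 1$ or $\mathbf 1$, respectively.

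These pieces join into a connected curve of points $(y,x)$ that is nondecreasing in every coordinate. Parametrize it by $\theta=y+\mathbf 1^\top x$. This gives continuous nondecreasing surjections $\ell:\mathbb R\to[0,\bar\lambda]$ and $S_t:\mathbb R\to\mathbb R$ with
$$\ell(\theta)\in\partial c_t(S_t(\theta))\quad\text{for all }t,\theta.$$
Let $\hat c_t$ be a convex function with $\partial\hat c_t(x)=S_t^{-1}(x)$. It is finite and strictly convex.

For each price level $y\in(0,\bar\lambda)$, let $\theta_y=\min\ell^{-1}(y)$ and define three supply vectors:

- $s(y)=S(\theta_y)$;
- $L(y)=S(\theta_y^-)$, where $\theta_y^-$ is the largest $\theta$ with $S(\theta)\le s(y)-z\mathbf 1$;
- $U(y)=S(\theta_y^+)$, where $\theta_y^+$ is the smallest $\theta$ with $S(\theta)\ge s(y)+z\mathbf 1$.

The *excess demand* and the *crowding* at level $y$ are
$$P_y(X)=\sum_t\bigl(X_t-s_t(y)\bigr)^+,\qquad H_y(X)=\sum_t\bigl(\min\{X_t-L_t(y),\,U_t(y)-X_t\}\bigr)^+.$$
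Let $G$ solve
$$8G'=\frac{1-G}{b}+\frac GE,\qquad G(0)=0.\tag{3}$$
It increases to 1 at the point $z$ of (1). Set $G=1$ beyond $z$, and put $v_y=G(H_y(X))$.

The market runs as follows.

1. The operator chooses a dispatch that minimizes $\sum_t\hat c_t(X_t)$. This is an efficient dispatch, with ties broken by the merit order (Lemma B.1).
2. Generators are paid the spot price.
3. Loads pay $\pi_t(X)=\int_0^{\bar\lambda}\pi_t^y(X)\,dy$, where
$$\pi_t^y(X)=(1-v_y)\,\mathbb 1\{X_t>s_t(y)\}+v_y\Bigl(1+\frac{P_y(X)}E\Bigr).\tag{4}$$

The spot price is itself a stack of layers, $\lambda_t=\int_0^{\bar\lambda}\mathbb 1\{y<\lambda_t\}\,dy$. A load manipulates it by moving an interval into or out of a layer. Formula (4) keeps each layer while no interval is near its edge. As an interval approaches the edge, the layer gradually becomes a flat charge.

### 4.2 Analyzing participation incentives

**Theorem 4.1.** *For every market of Section 2 and every $0<b\le E$:*

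*(i) The mechanism is efficient, and $\pi$ is dispatch-following and continuous in $X$.*

*(ii) At every bid profile, $0\le\pi_t-\lambda_t\le4T\omega(z)$ for all $t$.*

*(iii) The mechanism is $b$-strategyproof. Moreover, if a deviation by a group with $E_J\le b$ raises generation cost by $\Delta C$, it raises the group's bill by at least $E_J\,\Delta C/(2E)$.*

*Proof.* See Appendices B and C. ∎

By Theorem 3.2, the bound in (ii) is optimal up to a constant. If the marginal costs are $\sigma$-Lipschitz, it is at most $32T\sigma b(1+\ln(E/b))$.

The markup can also vanish. Suppose $c_t(x)=c(x-w_t)$ for a common piecewise linear cost $c$ and renewable output $w_t\ge0$. For almost every $y$, the point $s_t(y)-w_t$ is a breakpoint of $c$, and $L(y),U(y)=s(y)\mp z\mathbf 1$. Hence $\pi=\lambda$ whenever each net load $X_t-w_t$ is at least $z$ from every breakpoint. When $b$ is comparable to $E$, by contrast, the markup can be large.

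## 5 NETWORKS AND RAMPING

Let demand now have $n$ coordinates, one for each bus and interval. Let $C:\mathbb R^n\to\mathbb R$ be any convex function that is $\bar\lambda$-Lipschitz in the Euclidean norm. This covers multi-interval DC optimal power flow with line and ramp limits, when shortage and surplus at each bus carry finite penalty prices. Spot prices are then locational marginal prices.

Fix a finite set $\mathcal U=-\mathcal U$ of vectors whose coordinates sum to zero. A nonempty polytope in $\mathbb R^n_+$ is *admissible* if each of its edges is parallel to a vector in $\mathcal U$. True sets and bids are admissible, and total energy is at most a given $\bar E$.

Any format $\{d\ge0:\mathbf 1^\top d=E_j,\ Ad\le r_j\}$ with a public matrix $A$ and private $r_j$ has such a set $\mathcal U$. Loads may therefore have ramp limits and deadlines, and may shift between buses.

Let $Q$ denote the Minkowski sum of the bids. We give these aggregate sets the Hausdorff metric.

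**Theorem 5.1.** *Fix $C$, $\mathcal U$, $\bar E$ and $\varepsilon>0$.*

*(i) Let $\mathcal K$ be a compact family of aggregate sets, each with a unique spot price. For some $b>0$ there is an efficient, $b$-withholding-proof mechanism with a dispatch-following uniform price such that $\pi\ge\lambda$ always, and $\pi\le\lambda+\varepsilon\mathbf 1$ whenever $Q\in\mathcal K$.*

*(ii) If $C$ is differentiable, then for some $b>0$ there is an efficient, $b$-strategyproof mechanism with a dispatch-following uniform price such that $\lambda\le\pi\le\lambda+\varepsilon\mathbf 1$ always. The price is a continuous function of $X$.*

*Proof.* See Appendix D. ∎

The incentive guarantee in (i) holds at all profiles, including those outside $\mathcal K$. Spot prices are the subgradients of the optimal cost with respect to inflexible demand, so they are unique for almost every value of that demand.

The restriction to finitely many edge directions cannot be dropped from (ii).

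**Proposition 5.2.** *Let $n=3$, let total energy be $E$, and let $C(X)=\|X\|^2/2$ near the feasible region. Suppose loads may have and bid arbitrary line segments of constant energy. For any $b>0$, a continuous price $\pi(X)$ that is $b$-strategyproof under efficient dispatch, for all populations of loads, satisfies $\sup_X\|\pi(X)-\nabla C(X)\|_\infty\ge E/4$.*

*Proof.* Take an arc from $Y$ to $Y'$ on a circle of constant cost inside the open simplex $\{X>0:\mathbf 1^\top X=E\}$. Perturb it into a slowly inward spiral and inscribe a fine polygon. Cost then strictly decreases along each side $[X,X+u]$.

Fix a schedule $x>0$ of small energy. Let one load have the set $[x,x+u]$, and let the others have inflexible total demand $X-x$. This load is dispatched at $x+u$ and could bid $\{x\}$, so
$$\pi(X+u)^\top(x+u)\le\pi(X)^\top x.$$
Sum over the sides, refine the polygon, and remove the perturbation. This gives
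$$x^\top\bigl(\pi(Y')-\pi(Y)\bigr)\le-\int_Y^{Y'}\pi^\top dX.$$
Reversing the arc gives equality. The right side does not depend on $x$, so $\pi_1-\pi_2$ is constant on the circle.

On a circle of radius $r$, the spot difference $X_1-X_2$ takes the values $\pm\sqrt2\,r$. The error is therefore at least $r/\sqrt2$. Let $r$ approach the inradius $E/\sqrt6$. ∎

## 6 CONCLUSION

In the single-bus model of [1], uniform pricing, least-cost dispatch and exact strategyproofness for loads are compatible. The worst-case markup is of order $T$ times the price impact $\omega(z)$. On networks with differentiable costs and polyhedral bids, the three remain compatible for sufficiently small loads, at an arbitrarily small markup.

Several questions remain. Theorem 5.1 uses compactness and gives no efficient algorithm. For nondifferentiable network costs it does not exclude overstated flexibility. We have also left aside strategic generators, private costs of shifting, and unit commitment.

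## A PROOF OF THEOREM 3.2

**An inequality for one move.** Consider two profiles of singleton bids that differ only in one load, whose schedule changes from $x$ to $x'$ by a transfer between two intervals. Suppose cost strictly decreases along the transfer. Let $\pi,\pi'$ be the two prices.

The segment $[x,x']$ is a valid bid, and efficiency dispatches it at $x'$. A load with true set $\{x'\}$ can bid the segment, and a load with true set $[x,x']$ can bid $\{x\}$. The two incentive constraints give
$$\pi'^\top x'\le\pi^\top x.\tag{5}$$

**The market.** Put $\bar\lambda=Ta$ and $\eta=b/(48T)$. For $k=0,1,\dots$, let the marginal cost of interval $t$ on $(kW,(k+1)W)$ be
$$\min\{Ta,\ (k-t/6)^+a\}.$$
Initial demand is $X_t=tW-2\eta$ for $t<T$, and $X_T=(T+\frac12)W$. Since $z$ grows only logarithmically in $W$, we can choose $W>\max\{z,4b\}$. Steps have height at most $a$ and are at least $W$ apart, so $\omega(z)\le a$.

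For each $t\le T-1$, *large load $t$* consumes $b-4\eta$ in interval $t$ and $4\eta$ in interval $T$. For each $t\le T-2$, *small load $t$* consumes $\eta$ in interval $t$. Further loads of energy at most $b$ make up the remaining demand.

**The moves.** Move the loads in the order large 1, small 1, large 2, small 2, …, large $T-1$.

- Large load $t$ transfers $4\eta$ from interval $T$ to interval $t$. This carries $X_t$ past $tW$ and raises $\lambda_t$ to $5ta/6$, which is below $\lambda_T=5Ta/6$.
- Small load $t$ transfers all its energy to interval $t+1$, where the spot price is $(5t-1)a/6<\lambda_t$. Neither interval crosses a step.

Each move strictly lowers cost. At each profile no demand lies on a step, so the spot price is unique.

Suppose $\|\pi-\lambda\|_\infty\le\delta<(T-1)a/3$ at all these profiles. Then $\pi_T-\pi_t\le2Ta$. For a large move, (5) gives
$$\pi'_t\le\pi_t+\frac{4\eta}b(\pi_T-\pi_t)\le\pi_t+\frac a6.$$
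For a small move it gives $\pi'_{t+1}\le\pi_t$. Initially $\lambda_1=0$, and finally $\lambda_{T-1}=5(T-1)a/6$. Chaining the inequalities yields
$$\tfrac56(T-1)a-\delta\le\delta+\tfrac16(T-1)a,$$
which contradicts the choice of $\delta$. ∎

## B LEMMAS FOR THEOREM 4.1

Let $\mu(A)$ be the least value of $X(A)$ that the bids allow. Put $R_\theta(X)=\sum_t(X_t-S_t(\theta))^+$.

**Lemma B.1.** *The aggregate dispatch $X$ in Step 1 is unique and efficient. There is $\vartheta\in\mathbb R^T$ with $X_t=S_t(\vartheta_t)$ such that, for every nondecreasing $f$, each $d_j$ minimizes $\sum_tf(\vartheta_t)d_t$ over its bid. For every $\theta$,*
$$R_\theta(X)=\max_A\Bigl[\mu(A)-\sum_{t\in A}S_t(\theta)\Bigr].\tag{6}$$

*Proof.* Uniqueness follows from strict convexity. The optimality conditions give $\vartheta_t\in\partial\hat c_t(X_t)$ such that each $d_j$ minimizes $\vartheta^\top d$.

A schedule $d$ minimizes a linear function $q^\top d$ over a bid exactly when no pair $k,t$ has $q_k>q_t$, $d_k>\underline d_k$ and $d_t<\bar d_t$. This condition passes from $\vartheta$ to $(f(\vartheta_t))_t$. Taking $f=\ell$ gives a spot price $\lambda_t=\ell(\vartheta_t)$, so the dispatch is efficient.

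In (6), the inequality $\ge$ follows from $X(A)\ge\mu(A)$. Taking $f$ to be the indicator of $(\theta,\infty)$ gives equality at $A=\{t:\vartheta_t>\theta\}$. ∎

**Lemma B.2.** *Fix $y$ and suppose $H_y(X)<z$. Then $X_t\ne s_t(y)$ for all $t$. The set $A=\{t:X_t>s_t(y)\}$ equals $\{t:\vartheta_t>\theta_y\}$, and*
$$H_y(X)=R_{\theta_y^-}(X)+R_{\theta_y^+}(X)-2X(A)+\sum_{t\in A}\bigl(L_t(y)+U_t(y)\bigr).\tag{7}$$

*Proof.* An interval with $X_t=s_t$ would contribute at least $z$ to $H_y$. The description of $A$ then follows from the monotonicity of $S_t$.

If $t\notin A$, then $U_t-X_t>z$, so $t$ contributes $(X_t-L_t)^+$. If $t\in A$, then $X_t-L_t>z$, so $t$ contributes $(U_t-X_t)^+=(X_t-U_t)^+-X_t+U_t$. In both cases this equals the contribution of $t$ to the right side of (7). ∎

## C PROOF OF THEOREM 4.1

**(i)** Efficiency is in Lemma B.1. By Lemma B.2, the indicator in (4) can switch only where $v_y=1$. So each $\pi^y$ is continuous in $X$. Also $0\le P_y\le E$, since $s(y)\ge0$. Dominated convergence shows that $\pi$ is continuous.

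Each $\pi_t^y$ is a nondecreasing function of $\vartheta_t$. By Lemma B.1, every $d_j$ minimizes each $(\pi^y)^\top d$, and hence $\pi^\top d$.

**(ii)** If $v_y<1$ and $y\ne\lambda_t$, then $X_t>s_t(y)$ exactly when $y<\lambda_t$. Therefore
$$\pi_t-\lambda_t=\int_0^{\bar\lambda}v_y\Bigl(\mathbb 1\{y>\lambda_t\}+\frac{P_y}E\Bigr)dy,$$
and the integrand lies in $[0,2]$.

If $v_y>0$, some interval $k$ has $L_k(y)<X_k<U_k(y)$, so $\theta_y^-<\vartheta_k<\theta_y^+$. By the definition of $\theta_y^\pm$, some interval $i$ has $|S_i(\vartheta_k)-s_i(y)|<z$. The numbers $\ell(\vartheta_k)$ and $y$ are subgradients of $c_i$ at these two points, so $|y-\ell(\vartheta_k)|\le\omega(z)$. Such $y$ form a set of measure at most $2T\omega(z)$.

**(iii)** Let a deviation by $J$ produce schedules $x_j\in\mathcal D_j$. For $\tau\in[0,1]$, let each $j\in J$ bid $(1-\tau)x_j+\tau\mathcal D_j$. These are valid bids that grow with $\tau$.

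Let $X(\tau)$ be the aggregate dispatch. It is continuous by strict convexity. It is the truthful dispatch at $\tau=1$. At $\tau=0$ it is the dispatch of the deviation, which remains feasible while the feasible set only shrinks.

The least consumption of $J$ in a set $A$ has the form
$$\mu_J^\tau(A)=\sum_{j\in J}x_j(A)-\tau\varphi(A),\qquad\varphi(A)\ge0.$$
By (6), every $R_\theta(X(\tau))$ is therefore piecewise linear and nonincreasing in $\tau$. This includes $P_y=R_{\theta_y}$.

Fix $y$ and omit it from $P,H,v$. Let $\beta(\tau)$ be the group's bill at the price $\pi^y(X(\tau))$. By the proof of (i), $\beta$ is the minimum of this price over the group's bids, so it is continuous. We claim that
$$f(\tau)=\beta(\tau)-\frac{E_J}{2E}P(\tau)$$
is nonincreasing.

*Where $H<z$.* On each component of this relatively open set, the set $A$ of Lemma B.2 is constant, and every load minimizes its consumption in $A$. Write $\varphi=\varphi(A)$. Then $X(A)$ and $P$ both have derivative $-\varphi$, and
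$$\beta=(1-v)\mu_J^\tau(A)+vE_J(1+P/E).$$
The first two terms of (7) are nonincreasing, so $\dot H\le2\varphi$ and $\dot v\le2\varphi G'(H)$ almost everywhere. Differentiating,
$$\dot\beta=-\varphi\Bigl(1-v+\frac{vE_J}E\Bigr)+\dot v\Bigl[E_J\Bigl(1+\frac PE\Bigr)-\mu_J^\tau(A)\Bigr].$$
The bracket lies in $[0,2E_J]$. By (3) and $E_J\le b$, the last term is at most
$$4\varphi E_JG'(H)\le\frac\varphi2\Bigl(1-v+\frac{vE_J}E\Bigr).$$
Hence
$$\dot\beta\le-\frac\varphi2\Bigl(1-v+\frac{vE_J}E\Bigr)\le-\frac{E_J}{2E}\varphi=\frac{E_J}{2E}\dot P.$$
The functions involved are Lipschitz on the component, so $f$ is nonincreasing on its closure.

*Where $H\ge z$.* On this closed set, $f=E_J+E_JP/(2E)$, which is nonincreasing.

If an interval $[\tau,\tau']$ meets the closed set, split it at the first and last meeting points. The two cases then prove the claim.

Finally, $c_t(x)=\int_0^{\bar\lambda}(x-s_t(y))^+dy$, since both sides vanish at 0 and have the same derivative almost everywhere. Thus $\int P_y\,dy=C(X)$. Integrating $f(0)\ge f(1)$ over $y$ gives
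$$\text{bill under the deviation}-\text{truthful bill}\ \ge\ \frac{E_J}{2E}\bigl(C(X(0))-C(X(1))\bigr)\ \ge\ 0.\qquad∎$$

## D PROOF OF THEOREM 5.1

We choose finitely many reference prices and blend those that are close to the spot price. The operator uses any efficient dispatch.

Let $\Omega=\{X\ge0:\mathbf 1^\top X\le\bar E\}$ and $\delta=\varepsilon/(2n+4)$. Let $C^*$ be the convex conjugate of $C$, and define
$$V(Q)=\min_{X\in Q}C(X),\qquad\phi_Q(q)=\min_{X\in Q}q^\top X-C^*(q).$$
By Fenchel duality, $\max\phi_Q=V(Q)$, and the maximizers are the spot prices. The function $\phi_Q$ is upper semicontinuous and equals $-\infty$ when $\|q\|>\bar\lambda$. It does not increase when $Q$ grows.

**Step 1: conforming prices.** Say that $q$ *conforms* to $\lambda$ if $\lambda^\top u\ge0$ implies $q^\top u\ge0$ for all $u\in\mathcal U$. These vectors form a convex cone containing $\lambda$ and $\pm\mathbf 1$.

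On an admissible polytope, every minimizer of $\lambda$ minimizes every conforming $q$. At a minimizing vertex this follows by checking the outgoing edges. The other minimizers are convex combinations of such vertices.

For each $p$, choose an open ball $B_p$ centered at $p$, of radius at most $\delta$, such that $|(\lambda-p)^\top u|<|p^\top u|/2$ whenever $\lambda\in B_p$, $u\in\mathcal U$ and $p^\top u\ne0$. Then
$$\lambda\in B_p\ \Longrightarrow\ p\text{ and }2\lambda-p\text{ conform to }\lambda.\tag{8}$$

**Step 2: reference prices.** We find a finite nonempty set $\mathcal P$, a number $m_0>0$, and Lipschitz functions $m_p(Q)$ for $p\in\mathcal P$, with three properties.

- **(a)** If $m_p(Q)>0$, every spot price of $Q$ lies in $B_p$.
- **(b)** $\phi_Q(p)-m_p(Q)$ does not increase when $Q$ grows.
- **(c)** Some $p\in\mathcal P$ has $m_p(Q)\ge m_0$. This holds for every $Q\in\mathcal K$ in case (i), and for every $Q$ in case (ii).

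*Case (i).* We may assume $\mathcal K\neq\emptyset$. For each $p$ that is the spot price of a member of $\mathcal K$, put
$$m_p(Q)=\phi_Q(p)-\max\Bigl\{\phi_Q(p)-1,\ \sup_{q\notin B_p}\phi_Q(q)\Bigr\}.$$
Properties (a) and (b) are immediate. If $p$ is the unique spot price of $Q$, upper semicontinuity and boundedness of the domain give $m_p(Q)>0$. Compactness of $\mathcal K$ now gives $\mathcal P$ and $m_0$ satisfying (c).

*Case (ii).* The gradient $\nabla C$ is continuous. For $p\in\nabla C(\Omega)$, let
$$\Gamma_p(X)=C(X)-p^\top X+C^*(p).$$
This function is continuous and nonnegative, and it vanishes exactly where $\nabla C(X)=p$. By compactness there is $\gamma_p>0$ such that $X\in\Omega$ and $\Gamma_p(X)<\gamma_p$ imply $\nabla C(X)\in B_p$. Put
$$m_p(Q)=\gamma_p+\phi_Q(p)-V(Q).$$
Property (b) is immediate.

For any efficient $X\in Q$ we have $m_p(Q)\le\gamma_p-\Gamma_p(X)$. If the right side is positive, $p$ conforms to the spot price $\nabla C(X)$. Then $X$ minimizes $p$ over $Q$, and equality holds. Thus
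$$m_p(Q)^+=\bigl(\gamma_p-\Gamma_p(X)\bigr)^+.\tag{9}$$
This gives (a). Finitely many of the open sets $\{\Gamma_p<\gamma_p/2\}$ cover $\Omega$, which gives (c).

**Step 3: the price.** For nonempty $Z\subseteq\mathcal P$, let $h_Z(\xi)=\max_{p\in Z}p^\top\xi$. Integrals over $\xi$ use the uniform probability measure on the unit sphere.

The Steiner point $\operatorname{st}(Z)=n\int h_Z(\xi)\,\xi\,d\xi$ lies in the relative interior of $\operatorname{conv}Z$ [17]. Since $\mathcal P$ is finite, there is $\alpha>0$ such that every $\operatorname{st}(Z)$ is a convex combination of all points of $Z$ with weights at least $\alpha$. Define
$$\psi(Z)=n\int h_Z(\xi)(\xi-\mathbf 1)\,d\xi+(n+1)\delta\mathbf 1,\qquad\psi(\emptyset)=(\bar\lambda+\varepsilon/2)\mathbf 1.$$
Because $\xi-\mathbf 1\le0$, enlarging a nonempty $Z$ raises no coordinate of $\psi(Z)$.

Call $p$ *active* if $m_p(Q)>0$, and let $\lambda$ be any spot price of $Q$. A nonempty set $Z$ of active references lies within distance $\delta$ of $\lambda$. Hence $\|\operatorname{st}(Z)-\lambda\|\le\delta$ and $0\le\int h_Z\,d\xi\le\delta$, so
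$$\lambda\le\psi(Z)\le\lambda+(\varepsilon/2)\mathbf 1\le\psi(\emptyset).\tag{10}$$
Adding an active reference to any set of active references therefore lowers each coordinate of $\psi$ by an amount in $[0,K]$, where $K=2\bar\lambda+\varepsilon/2$.

Let the random set $Z$ contain each $p$ independently with probability
$$w_p=\bigl(\min\{1,\ m_p(Q)^+/m_0\}\bigr)^2.$$
Choose $\rho>0$ with $\rho(\max_\Omega C-\min_\Omega C)\le\varepsilon/2$. The price is the deterministic vector
$$\pi(Q)=\mathbb E\,\psi(Z)+\rho\bigl(V(Q)-\min_\Omega C\bigr)\mathbf 1.$$
It conforms to $\lambda$ by (8), so it is dispatch-following. By (10), $\pi\ge\lambda$. Wherever (c) applies, $Z$ is surely nonempty, so $\pi\le\lambda+\varepsilon\mathbf 1$.

**Step 4: withholding.** Set
$$\nu=\frac{\rho m_0}{2K|\mathcal P|},\qquad b=\frac{\alpha\nu m_0}K.$$
Let $E_J\le b$. Let $\mathcal D$ be the sum of the group's true sets, and let $\mathcal D'\subseteq\mathcal D$ be the sum of its reduced bids. Give the group the admissible set $(1-\tau)\mathcal D'+\tau\mathcal D$ for $\tau\in[0,1]$.

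Its bill $\beta(\tau)$ is the minimum of $\pi(\tau)$ over this set. The functions $\beta,\pi,V,m_p,w_p$ are Lipschitz in $\tau$. Fix an interior $\tau$ at which all are differentiable, and a spot price $\lambda$ there.

Let $x'$ and $x''$ minimize $\lambda$ over $\mathcal D'$ and $\mathcal D$. Put
$$x=(1-\tau)x'+\tau x'',\qquad g(q)=q^\top(x'-x'').$$
For $q$ conforming to $\lambda$, Step 1 gives
$$g(q)=\min_{\mathcal D'}q^\top d-\min_{\mathcal D}q^\top d\ge0.$$
This is the rate at which $\phi_Q(q)$ decreases, when it is finite. Also $g(\mathbf 1)=0$.

At every parameter $\tau'$ we have $\beta(\tau')\le\pi(\tau')^\top((1-\tau')x'+\tau'x'')$ and $V(Q(\tau'))\ge\phi_{Q(\tau')}(\lambda)$. Both are equalities at $\tau'=\tau$. Hence
$$\dot\beta=-g(\pi)+x^\top\dot\pi,\qquad\dot V=-g(\lambda).$$

All sums below run over active references. The choice of $\alpha$ gives
$$g(\pi)\ge\alpha\sum_pw_p\,g(p).$$
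For active $p$, property (b) gives $\dot m_p\ge-g(p)$, so
$$-\dot w_p\le\frac{2\sqrt{w_p}}{m_0}\,g(p)\le\frac{w_p/\nu+\nu}{m_0}\,g(p).$$
For inactive $p$, the weight $w_p$ is at its minimum, so $\dot w_p=0$.

By Step 3, each coordinate of $\partial\,\mathbb E\psi(Z)/\partial w_p$ lies in $[-K,0]$ for active $p$. Since $x\ge0$ and $\mathbf 1^\top x=E_J$, we obtain
$$\dot\beta\le\Bigl(\frac{E_JK}{\nu m_0}-\alpha\Bigr)\sum_pw_p\,g(p)+E_J\Bigl(\frac{K\nu}{m_0}\sum_pg(p)-\rho\,g(\lambda)\Bigr).$$
The first term is nonpositive because $E_J\le b$. By (8), $g(2\lambda-p)\ge0$, so $g(p)\le2g(\lambda)$. The second term is then nonpositive by the choice of $\nu$. Thus $\beta(1)\le\beta(0)$, and withholding does not pay. This proves (i).

**Step 5: all deviations in case (ii).** By (9) and $V(Q)=C(X)$, the price is a continuous function of any efficient aggregate dispatch $X$.

Let a deviation produce schedules $x_j\in\mathcal D_j$ and aggregate $X$. If the group bids the singletons $\{x_j\}$ instead, $X$ remains efficient, so the price and the group's bill are unchanged. These singleton bids are a form of withholding, and Step 4 applies. ∎
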